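# THE OPTIMAL DIMENSION-FREE RATE OF HIGHER-ORDER METHODS FOR COMMON SOLUTIONS OF SMOOTH VARIATIONAL INEQUALITIES AND FIXED POINT PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how fast one can approximate a common solution of a pseudomonotone variational inequality and a quasi-nonexpansive fixed point problem. The mappings and their first $q-1$ derivatives are assumed to be Lipschitz continuous and can be evaluated at $N$ points. We prove that the optimal dimension-free rate for the joint residual is $N^{-(q+1)/4}$. For $q\ge2$ this is polynomially slower than the rate $N^{-q/2}$ available for each problem alone in Euclidean spaces. The lower bound holds in high dimension even when the variational inequality is one known linear equation. It covers randomized methods and, for deterministic methods, persists when any finite number of further derivatives are bounded. The rate is attained by a deterministic method in finite dimensions and by an explicit randomized method in every Hilbert space. For smooth monotone and nonexpansive data we prove the deterministic lower bound $N^{-(3q-1)/4}$.

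**Keywords.** Variational inequality, Fixed point, Pseudomonotone mapping, Quasi-nonexpansive mapping, Higher-order method, Lower complexity bound.

## 1. Introduction

Throughout, $H$ is a real Hilbert space, $C\subset H$ is nonempty, closed and convex, and $A,T:H\to H$. We write $\mathrm{VI}(C,A)$ for the set of points $p\in C$ satisfying
$$\langle Ap,x-p\rangle\ge0,\quad\forall x\in C. \tag{1.1}$$
Our subject is the common solution problem
$$\text{find } p\in\Omega:=\mathrm{VI}(C,A)\cap Fix(T). \tag{1.2}$$
With $N_C$ denoting the normal cone, we measure the accuracy of $x\in C$ by
$$R(x):=\max\{\operatorname{dist}(0,Ax+N_C(x)),\ \|x-Tx\|\}.$$

For a Lipschitz pseudomonotone $A$ and a quasi-nonexpansive $T$, Long, Yu, Peng, Shehu and Reich [12] studied the iteration
$$\begin{cases}
w_n=x_n+\alpha_n(x_n-x_{n-1}),\quad u_n=x_n+\beta_n(x_n-x_{n-1}),\\
y_n=P_C(u_n-\lambda_nAu_n),\quad z_n=y_n-\lambda_n(Ay_n-Au_n),\\
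x_{n+1}=\theta_nf(w_n)+(1-\theta_n)[\gamma_nTz_n+(1-\gamma_n)z_n],
\end{cases} \tag{1.3}$$
where $f$ is a contraction and $\lambda_n$ is self-adaptive. They proved strong convergence, without a rate. Inertia and growing stepsizes are included for speed, and the mappings in both of their test problems are infinitely differentiable. This raises the question of how much speed can be gained on smooth instances of (1.2) by any method, including Newton-type and tensor methods.

For a single problem much is known. Call a method *of order $q$* if it uses derivatives up to order $q-1$, so that (1.3) has order one. Under the Minty condition, which covers pseudomonotone mappings and also $I-T$, extragradient methods have rate $N^{-1/2}$ [4]. Lin and Jordan [11] obtained the rate $N^{-q/2}$ at order $q$; see also [5]. For monotone problems the optimal rate was recently identified as $N^{-(3q-1)/2}$, up to logarithms [7, 18, 19]. The limits of derivative information for fixed point problems are studied in [6, 7].

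Smoothness beyond the order of a method can also help. This happens in minimization [1, 14], where [20] gives sharp nonconvex lower bounds, and for monotone equations [22]. Constraints can remove this benefit for first-order nonconvex minimization [23].

Applying [11] to $A+I-T$ gives only $N^{-q/4}$ for problem (1.2), because a square root is lost when the two residuals are separated. For $q=2$ this is no better than the first-order rate. We know of no earlier higher-order lower bound that distinguishes (1.2) from its two parts.

We show that part of this loss is avoidable and the rest is not: the optimal dimension-free rate is $N^{-(q+1)/4}$. For example, in Euclidean spaces with Lipschitz Jacobians available, accuracy $\varepsilon$ costs $O(\varepsilon^{-1})$ evaluations for either problem and $\Theta(\varepsilon^{-4/3})$ for both together. The case $q=1$, which includes (1.3) with any choice of parameters, gives the familiar exponent $1/2$. The new exponents are those for $q\ge2$.

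## 2. Preliminaries

We put $F:=I-T$ and denote the closed ball with center $x$ and radius $r$ by $\mathbb B(x,r)$. Derivatives are Fréchet derivatives with the operator norm.

**Definition 2.1.** The mapping $A$ is *pseudomonotone* if $\langle Ax,y-x\rangle\ge0$ implies $\langle Ay,y-x\rangle\ge0$ for all $x,y\in H$. The mapping $T$ is *quasi-nonexpansive* if $Fix(T)\neq\emptyset$ and $\|Tx-p\|\le\|x-p\|$ for all $x\in H$ and $p\in Fix(T)$.

For an integer $s\ge1$, let $\mathcal P_s$ be the class of triples $(A,C,T)$ with the following properties.

- **(A1)** $0\in C$, and $\Omega$ contains a point of norm at most $1$.
- **(A2)** $A$ is pseudomonotone, and $\|A(\cdot)\|$ is weakly sequentially lower semicontinuous on $C$.
- **(A3)** $T$ is quasi-nonexpansive, and $F$ is demiclosed at zero, that is, $x_n\rightharpoonup x$ and $Fx_n\to0$ imply $Fx=0$.
- **(A4)** The derivatives of $A$ and $F$ of orders $0,\dots,s-1$ exist and are $1$-Lipschitz.

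These are the assumptions of [12] on $A$ and $T$, together with smoothness and a normalization. Let $A_x$ and $F_x$ be the Taylor polynomials of degree $q-1$ at $x$. If $s\ge q$, then
$$\|Ay-A_x(y)\|\le\|y-x\|^q,\qquad\|Fy-F_x(y)\|\le\|y-x\|^q. \tag{2.1}$$

**Definition 2.2.** A *method with $N$ queries* knows $C$, successively selects points $x_1,\dots,x_N\in H$, receives an answer at each, and returns a point $x_{N+1}\in C$.

(a) It has *order $q$* if the answer at $x$ consists of the derivatives of $A$ and $T$ at $x$ of orders $0,\dots,q-1$.

(b) It is *local* if the answer consists of the germs of $A$ and $T$ at $x$. Such a method sees all derivatives that exist.

(c) It is *deterministic* if each point is a function of the preceding answers. It is *randomized* if each point is a measurable function of these answers and a random seed.

Computation between queries is unrestricted.

**Lemma 2.3.** *Let $(A,C,T)\in\mathcal P_s$ and $p\in\Omega$. For $y\in C$, $a\in Ay+N_C(y)$ and $x\in H$,*
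$$\langle a,y-p\rangle\ge0,\qquad\langle Fx,x-p\rangle\ge\tfrac12\|Fx\|^2.$$

*Proof.* Pseudomonotonicity and (1.1) give $\langle Ay,y-p\rangle\ge0$, and the same inequality holds for vectors of $N_C(y)$. For the second claim, expand $\|x-p-Fx\|^2\le\|x-p\|^2$. □

**Lemma 2.4.** [9, Chapter I] *Let $\dim H<\infty$ and $0\in C$. If $M:C\to H$ is continuous and $\langle My,y\rangle/\|y\|\to\infty$ as $\|y\|\to\infty$ in $C$, then $\mathrm{VI}(C,M)\ne\emptyset$.*

**Lemma 2.5.** [21] *Let $\|b_k\|\le\Gamma$ for $1\le k\le K$, and let $b$ be the mean of the $b_k$. Put $\alpha=r/(\Gamma\sqrt K)$, $z_1=x$ and $z_{k+1}=P_{\mathbb B(x,r)}(z_k-\alpha b_k)$. Then*
$$\frac1K\sum_{k=1}^K\langle b_k,z_k-x\rangle+r\|b\|\le\frac{r\Gamma}{\sqrt K}.$$

*Proof.* For $z\in\mathbb B(x,r)$ we have $2\alpha\langle b_k,z_k-z\rangle\le\|z_k-z\|^2-\|z_{k+1}-z\|^2+\alpha^2\Gamma^2$. Sum over $k$, use $\|z_1-z\|\le r$, and maximize over $z$. □

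## 3. Main Results

We first construct the difficult problems and then give two methods that match the resulting bound.

The construction uses two vector fields on $\mathbb R^m$. The first is an upwind difference scheme, and the estimate for it is the usual entropy inequality. For $q=2$, the second is a constant-coefficient form of the dyadic model of turbulence; see [3]. For $t\in\mathbb R^m$ we set $t_0:=1$, and we write $\mathbf 1=(1,\dots,1)$.

**Lemma 3.1.** *Let $m\ge2$, and define $g:\mathbb R^m\to\mathbb R^m$ and $\Psi:\mathbb R\to\mathbb R$ in one of the following ways.*

*(a) For a smooth nondecreasing $\varphi$ with $\varphi'(1)>0$,*
$$g_j(t)=\varphi(t_j)-\varphi(t_{j-1}),\qquad\Psi(\tau)=\int_1^\tau\varphi'(\xi)(\xi-1)\,d\xi.$$

*(b) For an even $q\ge2$,*
$$g_j(t)=t_j^{q-1}t_{j+1}-t_{j-1}^q\quad(j<m),\qquad g_m(t)=t_m^{q+1}-t_{m-1}^q,$$
$$\Psi(\tau)=\frac{1-\tau^q}{q}+\tau^{q+1}(\tau-1).$$

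*Then $\Psi(1)=0$, $\Psi(\tau)>0$ for $\tau\ne1$, the only zero of $g$ is $\mathbf 1$, and*
$$\langle g(t),t-\mathbf 1\rangle\ge\Psi(t_m),\quad\forall t\in\mathbb R^m. \tag{3.1}$$

*Proof.* In both cases $g(\mathbf 1)=0$ and $\Psi(1)=0$.

(a) The positivity of $\Psi$ is clear. For all real $a,b$,
$$(\varphi(b)-\varphi(a))(b-1)-\Psi(b)+\Psi(a)=\int_a^b\varphi'(\xi)(b-\xi)\,d\xi\ge0.$$
Summation with $(a,b)=(t_{j-1},t_j)$ gives (3.1). If $g(t)=0$, then $\varphi(t_j)=\varphi(1)$ for all $j$, so $t=\mathbf 1$.

(b) For $\tau\ge0$ with $\tau\ne1$, both factors of
$$\Psi(\tau)=(\tau-1)\Big(\tau^{q+1}-\frac{1+\tau+\dots+\tau^{q-1}}q\Big)$$
have the same sign. For $\tau<0$, the term $\tau^{q+1}(\tau-1)$ is positive, and it exceeds $\tau^q$ when $\tau<-1$. Hence $\Psi(\tau)>0$ for $\tau\ne1$.

The sum $\langle g(t),t\rangle$ telescopes to $t_m^{q+2}-t_1$. Therefore
$$\langle g(t),t-\mathbf 1\rangle=\sum_{j=0}^{m-1}t_j^{q-1}(t_j-t_{j+1})+t_m^{q+1}(t_m-1).$$
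By strict convexity, $t_j^{q-1}(t_j-t_{j+1})\ge(t_j^q-t_{j+1}^q)/q$, with equality only if $t_j=t_{j+1}$. This proves (3.1). If $g(t)=0$, equality holds for every $j$, so $t=\mathbf 1$. □

**Construction.**

**Step 1.** Given $q,N\ge1$, put
$$m=2N+1,\quad r=\frac1{2\sqrt m},\quad\gamma=r^{q+1},\quad w_1=\dots=w_{m-1}=r,\quad w_m=\frac12.$$
Fix a unit vector $e\in H$ and take
$$C=H,\qquad Ax=\langle x,e\rangle e. \tag{3.2}$$

**Step 2.** Choose $g$ and $s$ in one of two ways.

- *Polynomial case.* Use Lemma 3.1(a) with $\varphi(\tau)=\tau^q$ if $q$ is odd, and Lemma 3.1(b) if $q$ is even. Let $s\ge q$ be arbitrary.
- *Flat case.* Use Lemma 3.1(a) with a fixed $\varphi\in C^\infty$ that vanishes on $(-\infty,\frac12]$ and is constant on $[2,\infty)$. Let $s=q$.

Put $\kappa=\min\{1,\min_{|\tau|\le3/4}\Psi(\tau)\}>0$ and $h=\sqrt{\kappa\gamma}\le1$.

**Step 3.** Fix $C^\infty$ functions $\omega,\chi:\mathbb R\to[0,1]$. The function $\omega$ equals $1$ on $[-\frac12,\frac12]$ and vanishes outside $[-\frac34,\frac34]$. The function $\chi$ is nonincreasing, equals $1$ exactly on $(-\infty,4]$, and vanishes on $[9,\infty)$.

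**Step 4.** For $U=(u_1,\dots,u_m)\in H^m$, put $t_j(x)=\langle x,u_j\rangle/w_j$ and
$$\begin{aligned}
G_Ux&=\gamma\sum_{j=1}^m\frac{g_j(t(x))}{w_j}\,u_j+\big(\langle x,e\rangle-h\,\omega(t_m(x))\big)e,\\
B_Ux&=\chi(\|x\|^2)\,G_Ux+\big(1-\chi(\|x\|^2)\big)x,\\
T_Ux&=x-\lambda B_U(x-\lambda B_Ux).
\end{aligned}$$
Thus $T_U$ is the extragradient step [10] for $B_U$, with $\lambda$ chosen in Lemma 3.3. We call $U$ *admissible* if $e,u_1,\dots,u_m$ are orthonormal.

**Remark 3.2.** The exponent can be read from the construction. A bounded $q$-th derivative permits a field of size $r^q$ on a coordinate of size $r$. This produces slack of order $r^{q+1}$ in the Minty inequality. The slack pays for a false target $h\approx r^{(q+1)/2}$ in the coordinate $\langle x,e\rangle$. Until $u_m$ is found, $T_U$ asks for $\langle x,e\rangle=h$, whereas $A$ asks for $\langle x,e\rangle=0$.

**Lemma 3.3.** *In each case there is $\lambda\in(0,\frac12]$, depending only on $q$ and $s$, such that the following hold for every admissible $U$.*

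*(i) $T_U$ is of class $C^\infty$, $(A,H,T_U)\in\mathcal P_s$, and $Fix(T_U)\subset\mathrm{VI}(H,A)$.*

*(ii) If $|t_m(x)|\le\frac12$ or $\|x\|\ge3$, then*
$$R(x)\ge\frac{\lambda\sqrt\kappa}{6}\,(12N)^{-(q+1)/4}.$$

*Proof.* We omit the index $U$ and write $\chi=\chi(\|x\|^2)$, $\zeta=\langle x,e\rangle$ and $\xi_j=\langle x,u_j\rangle$. Put
$$Z=\{p:\ \|p\|\le2,\ t(p)=\mathbf 1,\ \langle p,e\rangle=0\}.$$
This set contains $p_0=\sum_jw_ju_j$, and $\|p_0\|\le1$. The proof has four steps.

**Step 1: Derivatives.** Consider the sum in the definition of $G$ as a function of $\xi$. We use the fact that the coordinatewise product of two vectors has Euclidean norm at most the product of their norms.

In the polynomial case, this sum is a constant vector of norm $r^q$ plus at most three weighted coordinatewise products of shifted copies of $\xi$. The weights of degree $q$ are at most $\gamma/r^{q+1}=1$ in absolute value. The only possible weight of degree $q+1$ is $\gamma/w_m^{q+2}\le2$. Hence the sum and all its derivatives are bounded on $\mathbb B(0,3)$ by a constant depending only on $q$.

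In the flat case, the derivative of order $k$, where $1\le k\le q$, is a sum of two weighted coordinatewise products. Their weights are bounded by $\gamma r^{-k-1}\sup|\varphi^{(k)}|\le\sup|\varphi^{(k)}|$. The sum vanishes at $p_0$, so it too is uniformly bounded on $\mathbb B(0,3)$.

The remaining term of $G$ is $(\zeta-h\omega(2\xi_m))e$, and $B=I$ outside $\mathbb B(0,3)$. Thus the derivatives of $B$ of orders $1,\dots,s$ are bounded on $H$ by some $\Lambda=\Lambda(q,s)\ge1$. If $\lambda\le1/(2\Lambda)$, the chain rule bounds those of $F=\lambda B\circ(I-\lambda B)$ by $\lambda\Lambda'$, where $\Lambda'=\Lambda'(q,s)$. We take $\lambda=\min\{1/(2\Lambda),1/\Lambda'\}$, which gives (A4).

**Step 2: The Minty inequality.** Let $p\in Z$. By (3.1) and the choice of $h$ and $\omega$,
$$\langle Gx,x-p\rangle=\gamma\langle g(t),t-\mathbf 1\rangle+\zeta(\zeta-h\omega(t_m))\ge\gamma\Psi(t_m)-\tfrac14h^2\omega(t_m)^2\ge0.$$
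Since $\chi=1$ for $\|x\|\le2$, it follows that
$$\langle Bx,x-p\rangle\ge(1-\chi)\|x\|(\|x\|-\|p\|)\ge0. \tag{3.3}$$
Take $p=p_0$ and note that $\|x\|(\|x\|-1)/(\|x\|+1)\ge\frac23$ for $\|x\|\ge2$. We obtain
$$1-\chi\le\tfrac32\|Bx\|,\quad\forall x\in H. \tag{3.4}$$
So $Bx=0$ if and only if $\|x\|\le2$ and $Gx=0$. By Lemma 3.1 and $\omega(1)=0$, the zero set of $B$ is exactly $Z$.

**Step 3: Properties of $T$.** Put $y=x-\lambda Bx$. Then $\|By-Bx\|\le\frac12\|Bx\|$, so
$$\|x-Tx\|\ge\tfrac\lambda2\|Bx\|. \tag{3.5}$$
Consequently $Fix(T)=Z\subset e^\perp=\mathrm{VI}(H,A)$, and (A1) holds. For $p\in Z$, (3.3) gives
$$\|Tx-p\|^2=\|x-p\|^2-2\lambda\langle By,y-p\rangle+\lambda^2\big(\|By-Bx\|^2-\|Bx\|^2\big)\le\|x-p\|^2.$$

Suppose that $x_n\rightharpoonup x$ and $Fx_n\to0$. By (3.4) and (3.5), $Bx_n\to0$ and $\chi(\|x_n\|^2)\to1$. Hence $\|x\|\le2$ and $Gx_n\to0$. Since $G$ depends continuously on finitely many linear functionals, $Gx=0$, and so $x\in Z$. This proves (A3). Property (A2) is clear from (3.2).

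**Step 4: The residual.** Under either condition in (ii), $\langle Bx,e\rangle=\zeta-\chi h$. Using (3.4), (3.5) and $|\zeta|=\|Ax\|$, we get
$$h=\zeta-\langle Bx,e\rangle+(1-\chi)h\le|\zeta|+\tfrac52\|Bx\|\le\frac6\lambda R(x).$$
Finally, $h=\sqrt\kappa\,(4m)^{-(q+1)/4}$ and $m\le3N$. □

The next lemma shows that a query reveals at most two new vectors. Write $U_k=(u_1,\dots,u_k,0,\dots,0)$.

**Lemma 3.4.** *Let $U$ be admissible and $1\le k\le m-2$.*

*(i) In the polynomial case, if $t_j(x)=0$ for all $j\ge k$, then $T_U$ and $T_{U_{k+1}}$ have the same derivatives of orders $0,\dots,q-1$ at $x$.*

*(ii) In the flat case, if $|t_j(x)|<\frac12$ for all $j\ge k$, or if $\|x\|>6$, then $T_U=T_{U_{k+1}}$ near $x$.*

*Proof.* If $\|x\|>6$, then $\|(1-\lambda)x\|>3$, and both mappings equal $(1-\lambda+\lambda^2)I$ near $x$.

For $1\le l\le m-1$, call a point *$l$-quiet* if it satisfies the relevant condition on $t_j$ for all $j\ge l$. Near an $l$-quiet point $z$ we have $\omega(t_m)=1=\omega(0)$.

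In the flat case, $\varphi(t_j)=0$ near $z$ for $j\ge l$, so $B_U=B_{U_l}$ near $z$. In the polynomial case, $G_U-G_{U_l}$ consists, near $z$, of monomials of degree at least $q$ in $t_l,\dots,t_m$. All these variables vanish at $z$. Hence $B_U$ and $B_{U_l}$ have the same derivatives of orders $0,\dots,q-1$ at $z$.

Now let $x$ be $k$-quiet. Then $B_Ux=B_{U_k}x$, so $y=x-\lambda B_Ux$ satisfies
$$t_j(y)=\big(1-\lambda(1-\chi(\|x\|^2))\big)t_j(x),\quad j>k.$$
Thus both $x$ and $y$ are $(k+1)$-quiet. Apply the preceding paragraph with $l=k+1$ at these two points and compose. □

We now prove the lower bounds. The proof uses the resisting oracle of Nemirovski and Yudin [13] and a random rotation argument as in [2].

**Theorem 3.5.** *Let $q,N\ge1$, and let $A$ and $C$ be given by (3.2).*

*(i) Let $s\ge q$ and $\dim H\ge3N+3$. For every deterministic method of order $q$ with $N$ queries, there is a $C^\infty$ mapping $T$ with $(A,C,T)\in\mathcal P_s$ such that*
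$$R(x_{N+1})\ge c\,N^{-(q+1)/4}, \tag{3.6}$$
*where $c>0$ depends only on $q$ and $s$.*

*(ii) Let $\dim H\ge2\cdot10^5N^3$. For every randomized local method with $N$ queries, there is a $C^\infty$ mapping $T$ with $(A,C,T)\in\mathcal P_q$ such that (3.6) holds with probability at least $9/10$, where $c>0$ depends only on $q$.*

*In both parts $H$ may be infinite-dimensional.*

*Proof.* (i) Use the polynomial case. When the method selects $x_i$ with $i\le N$, choose orthonormal vectors $u_{2i-1},u_{2i}$ orthogonal to $e$, to the earlier $u_j$, and to $x_1,\dots,x_i$. Answer according to $T_{U_{2i}}$. After the output is selected, choose a unit vector $u_m$ orthogonal to $e$, to the earlier $u_j$, and to $x_1,\dots,x_{N+1}$. The dimension permits these choices.

The resulting $U$ is admissible, and $t_j(x_i)=0$ for $j\ge2i-1$. By Lemma 3.4(i), all answers are correct for $T=T_U$. Since $t_m(x_{N+1})=0$, Lemma 3.3 gives (3.6).

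(ii) Use the flat case. Fix a subspace of $e^\perp$ of dimension $d=m+5760m^3$, and let $U$ be a uniformly distributed orthonormal $m$-tuple in it. Fix the seed, and consider the auxiliary run in which the $i$-th query is answered according to $T_{U_{2i}}$.

In this run, $x_i$ depends only on $u_1,\dots,u_{2i-2}$. Given these vectors, each $u_j$ with $j\ge2i-1$ is uniform on the unit sphere of a subspace of dimension at least $d-m$. The conditional mean of $\langle x_i,u_j\rangle^2$ is therefore at most $\|x_i\|^2/(d-m)$. By Markov's inequality,
$$\mathbb P\big(\|x_i\|\le6,\ |\langle x_i,u_j\rangle|\ge r/2\big)\le\frac{144}{r^2(d-m)}=\frac1{10m^2}.$$

There are at most $m^2$ pairs $(i,j)$ with $i\le N+1$ and $2i-1\le j\le m$. With probability at least $9/10$, none of these events occurs. In that case, Lemma 3.4(ii) and induction show that the auxiliary run is the true run for $T_U$, and Lemma 3.3(ii) applies to its output. Averaging over the seed and applying Fubini's theorem gives a single $U$ with the required property. □

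We turn to upper bounds. The first method combines a regularized Taylor step, as in [11], with projections onto cuts, as in [15, 16]. The gain over the rate $N^{-q/4}$ comes from keeping the term $\frac12\|Fy_n\|^2$ in the cut. Put $M=A+F$ and $M_x=A_x+F_x$.

**Algorithm 1.**

**Step 1.** Set $x_1=0$ and $n=1$.

**Step 2.** Find $y_n\in C$ such that
$$0\in M_{x_n}(y_n)+6\|y_n-x_n\|^{q-1}(y_n-x_n)+N_C(y_n).$$

**Step 3.** Compute
$$v_n=My_n-M_{x_n}(y_n)-6\|y_n-x_n\|^{q-1}(y_n-x_n),$$
$$Q_n=\{z\in H:\ \langle v_n,y_n-z\rangle\ge\tfrac12\|Fy_n\|^2\}.$$

**Step 4.** Put $x_{n+1}=P_{Q_1\cap\dots\cap Q_n}(0)$, increase $n$, and go to Step 2.

Each iteration makes two queries, at $x_n$ and $y_n$.

**Theorem 3.6.** *Let $\dim H<\infty$ and $(A,C,T)\in\mathcal P_q$. Then Algorithm 1 is well defined, $\{x_n\}$ converges to a point of $\Omega$ of least norm, and*
$$\min_{n\le N}R(y_n)\le11\cdot2^q\,N^{-(q+1)/4}.$$
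*If $T=I$, or if $A=0$ and $C=H$, the right side may be replaced by $8\cdot2^qN^{-q/2}$.*

*Proof.* The point $y_n$ exists by Lemma 2.4, because $M_{x_n}$ has degree at most $q-1$. We have $v_n\in Ay_n+Fy_n+N_C(y_n)$, so $\Omega\subset Q_n$ by Lemma 2.3. Hence $x_{n+1}$ exists, and $\|x_{n+1}\|\le\|p\|$ for all $p\in\Omega$. The projection inequality gives
$$\|x_k-x_n\|^2\le\|x_k\|^2-\|x_n\|^2,\quad k>n.$$
Thus $\{x_n\}$ converges, and $d_n=\|x_{n+1}-x_n\|$ satisfies $\sum_nd_n^2\le1$.

Put $\rho_n=\|y_n-x_n\|$. By (2.1), $\|v_n\|\le8\rho_n^q$ and $\langle v_n,x_n-y_n\rangle\ge4\rho_n^{q+1}$. Since $x_{n+1}\in Q_n$,
$$4\rho_n^{q+1}+\tfrac12\|Fy_n\|^2\le\langle v_n,x_n-x_{n+1}\rangle\le8\rho_n^qd_n.$$
It follows that
$$\rho_n\le2d_n,\qquad\|v_n\|\le8(2d_n)^q,\qquad\|Fy_n\|^2\le8(2d_n)^{q+1}.$$

In general $R(y_n)\le\|v_n\|+\|Fy_n\|$, and in the two special cases $R(y_n)\le\|v_n\|$. Some $n\le N$ has $d_n\le N^{-1/2}$, which gives both rates. Finally, $\rho_n\to0$ and $R(y_n)\to0$. By continuity and closedness of the graph of $N_C$, the limit of $\{x_n\}$ belongs to $\Omega$. □

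Step 2 of Algorithm 1 is a nonmonotone subproblem. It requires no further queries, but it may be expensive, and our existence argument needs finite dimension. The second method avoids this subproblem. It uses Tseng's direction [17], with the Taylor model as a control variate in the manner of variance reduction [8]. Define
$$\begin{aligned}
y(z)&=P_C(z-\tfrac12Az),&a(z)&=2(z-y(z))+Ay(z)-Az,\\
E(z)&=a(z)+Fz,&\sigma(z)&=\max\{\|z-y(z)\|,\|Fz\|\}.
\end{aligned} \tag{3.7}$$

**Algorithm 2.**

**Step 1.** Given $\varepsilon\in(0,1]$, set $x_1=0$, $n=1$, and
$$r=\tfrac13(\varepsilon^2/108)^{1/(q+1)},\quad\delta=3^{q+1}r^q,\quad\Gamma=14r+\delta,\quad K=\lceil\Gamma^2/\delta^2\rceil.$$

**Step 2.** If $\sigma(x_n)>r$, put $x_{n+1}=x_n-E(x_n)/32$, increase $n$, and repeat Step 2.

**Step 3.** Define $\hat y$ and $\hat E$ by (3.7), with $A_{x_n},F_{x_n}$ in place of $A,F$. Starting from $z_1=x_n$, compute
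$$z_{k+1}=P_{\mathbb B(x_n,r)}\Big(z_k-\frac r{\Gamma\sqrt K}\hat E(z_k)\Big),\qquad b=\frac1K\sum_{k=1}^K\hat E(z_k).$$

**Step 4.** Draw $k$ uniformly from $\{1,\dots,K\}$ and put
$$x_{n+1}=x_n-\frac r{\|b\|+\delta}\big(b+E(z_k)-\hat E(z_k)\big).$$
If $\sigma(z_k)\le\varepsilon/3$, return $y(z_k)$. Otherwise increase $n$ and go to Step 2.

Each iteration makes at most four queries, since Step 3 evaluates only the Taylor polynomials.

**Theorem 3.7.** *Let $H$ be any real Hilbert space and $(A,C,T)\in\mathcal P_q$. Algorithm 2 almost surely returns a point $y$ with $R(y)\le\varepsilon$. The expected number of queries is at most an absolute constant times $\varepsilon^{-4/(q+1)}$.*

*Proof.* Fix $p\in\Omega$ with $\|p\|\le1$. We have $a(z)\in Ay(z)+N_C(y(z))$. Since $A$ is $1$-Lipschitz, $\|a(z)\|\le3\|z-y(z)\|$ and $\langle a(z),z-y(z)\rangle\ge\|z-y(z)\|^2$. With Lemma 2.3 and (A4), this gives
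$$\langle E(z),z-p\rangle\ge\tfrac12\sigma(z)^2,\qquad\|E(z)\|\le4\sigma(z),\qquad R(y(z))\le3\sigma(z). \tag{3.8}$$
In particular, any returned point has $R\le\varepsilon$.

Condition on the history before iteration $n$, and let $\pi_n$ be the conditional probability of stopping in that iteration. We claim that
$$\mathbb E\|x_{n+1}-p\|^2\le\|x_n-p\|^2-\frac{r^2}{64}+12r^2\pi_n. \tag{3.9}$$

**Case 1.** Let $\sigma(x_n)>r$. By (3.8), $\|x_{n+1}-p\|^2\le\|x_n-p\|^2-\sigma(x_n)^2/64$, so (3.9) holds.

**Case 2.** Let $\sigma(x_n)\le r$ and $z\in\mathbb B(x_n,r)$. The mapping $y(\cdot)$ is $\frac32$-Lipschitz, so $\|y(z)-x_n\|\le\frac52r$ and $\sigma(z)\le\frac72r$. By (2.1), $\|\hat y(z)-y(z)\|\le r^q/2$, and hence $\|\hat y(z)-x_n\|\le3r$. Using (2.1) again,
$$\|\hat E(z)-E(z)\|\le3\|\hat y(z)-y(z)\|+(3r)^q+2r^q\le\delta.$$
In particular, $\|\hat E(z)\|\le\Gamma$.

Put $\tilde b=b+E(z_k)-\hat E(z_k)$ and $S=\frac1K\sum_l\sigma(z_l)^2$. Then $\|\tilde b\|\le\|b\|+\delta$ and $\mathbb E\tilde b=\frac1K\sum_lE(z_l)$. By (3.8), Lemma 2.5 and $\Gamma/\sqrt K\le\delta$,
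$$\begin{aligned}
\langle\mathbb E\tilde b,x_n-p\rangle&=\frac1K\sum_l\langle E(z_l),z_l-p\rangle-\frac1K\sum_l\langle E(z_l),z_l-x_n\rangle\\
&\ge\frac S2+r\|b\|-2r\delta.
\end{aligned}$$
Expanding the square in Step 4, we obtain
$$\mathbb E\|x_{n+1}-p\|^2\le\|x_n-p\|^2-r^2+\frac{r(6r\delta-S)}{\|b\|+\delta}.$$
If $S\ge6r\delta$, then (3.9) follows. If $S<6r\delta=\varepsilon^2/18$, Markov's inequality gives $\pi_n\ge\frac12$. The last term is then at most $6r^2\le12r^2\pi_n$, and (3.9) follows again.

Let $\nu$ be the number of iterations. Multiply (3.9) by the indicator of $\{\nu\ge n\}$, take expectations, and sum over $n$. Since $\sum_n\mathbb P(\nu=n)\le1$, we get
$$\frac{r^2}{64}\,\mathbb E\nu\le1+12r^2.$$
The result follows from $r^{-2}\le972\,\varepsilon^{-4/(q+1)}$. □

**Corollary 3.8.** *Fix $s\ge q\ge1$. As $\varepsilon\to0$, the least worst-case number of queries needed to obtain $R\le\varepsilon$ is $\Theta(\varepsilon^{-4/(q+1)})$ in each of the following settings:*

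*(i) deterministic methods of order $q$ on $\mathcal P_s$, with the worst case taken over all finite dimensions;*

*(ii) randomized methods of order $q$, or randomized local methods, on $\mathcal P_q$ in an infinite-dimensional Hilbert space, with success probability at least $1/2$.*

*Proof.* The lower bounds are Theorem 3.5. For (i), use Theorem 3.6 and $\mathcal P_s\subset\mathcal P_q$. For (ii), stop Algorithm 2 after twice the bound in Theorem 3.7 and apply Markov's inequality. □

## 4. An Example with a Nonexpansive Mapping

The false target also works when $T$ is nonexpansive. Here we attach it to a chain of scalar gates that are flat near zero, a device used for a single monotone problem in [18].

**Example 4.1.** Let $A$ and $C$ be given by (3.2), and put
$$m=N+1,\qquad a=m^{-1/2},\qquad\tau=a^3/4,\qquad\mu=\tau^{q-1}.$$
Fix $\psi,\vartheta\in C^\infty(\mathbb R)$ with $|\psi'|\le1$ and $|\vartheta'|\le1$ such that

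- $\psi(t)=0$ for $t\le1$, and $\psi(t)=t-2$ for $t\ge3$;
- $\vartheta(t)=\frac18$ for $t\le\frac18$, and $\vartheta(t)=0$ for $t\ge\frac12$.

For orthonormal $u_1,\dots,u_m\in e^\perp$, write $\xi_j=\langle x,u_j\rangle$ and define
$$Sx=(1-\mu)P_{e^\perp}x+\mu\Big(au_1+\sum_{j=1}^{m-1}\tau\psi(\xi_j/\tau)\,u_{j+1}\Big)+\sqrt\mu\,a\,\vartheta(\xi_m/a)\,e.$$

**Theorem 4.2.** *Let $q,N\ge1$ and $\dim H\ge2N+3$, and let $A,C$ be given by (3.2). For every deterministic local method with $N$ queries, there is a nonexpansive $C^\infty$ mapping $T$ with $(A,C,T)\in\mathcal P_q$ such that*
$$R(x_{N+1})\ge c\,N^{-(3q-1)/4},$$
*where $c>0$ depends only on $q$.*

*Proof.* By orthogonality and convexity of the squared norm,
$$\|Sx-Sx'\|^2\le(1-\mu)\|x-x'\|^2+\mu\sum_{j=1}^m(\xi_j-\xi_j')^2\le\|x-x'\|^2.$$
The numbers $p_j=a-2\tau(j-1)$, $1\le j\le m$, satisfy $a\ge p_j\ge a/2\ge3\tau$. Hence $p=\sum_jp_ju_j$ satisfies $Sp=p$, $Ap=0$ and $\|p\|\le1$.

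For $2\le k\le q$, the $k$-th derivative of $S$ has norm at most
$$\mu\tau^{1-k}\sup|\psi^{(k)}|+\sqrt\mu\,a^{1-k}\sup|\vartheta^{(k)}|\le\sup|\psi^{(k)}|+\sup|\vartheta^{(k)}|,$$
because $\sqrt\mu\le a^{q-1}$. So $T=I-\lambda(I-S)$ satisfies (A4) for some $\lambda=\lambda(q)\in(0,\frac12]$. It is nonexpansive, and (A3) follows from the demiclosedness principle for nonexpansive mappings.

If $k<m$ and $\xi_j=0$ for all $j\ge k$, the germ of $T$ at $x$ depends only on $u_1,\dots,u_k$. As in Theorem 3.5(i), choose $u_i$ after $x_i$ is selected, orthogonal to $e$, to the earlier $u_j$, and to $x_1,\dots,x_i$. All answers are then consistent with the final $T$, and the output $x$ has $\xi_m=0$. Thus $\langle x-Sx,e\rangle=\langle x,e\rangle-\sqrt\mu\,a/8$, which gives
$$\Big(1+\frac1\lambda\Big)R(x)\ge\frac{\sqrt\mu\,a}8=2^{-q-2}m^{-(3q-1)/4}.$$
Since $m\le2N$, the theorem follows. □

**Remark 4.3.** The exponent in Theorem 4.2 is half of the exponent for a single monotone problem, and no more than half can be lost. Indeed, let $A$ be monotone, let $T$ be nonexpansive, and assume (A1). Then $A+F$ is monotone. Put $C'=C\cap\mathbb B(0,2)$, and suppose that $v\in(A+F)y+N_{C'}(y)$ with $\|v\|\le\delta$.

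We can write $v=a'+Fy+ty$, where $a'\in Ay+N_C(y)$, $t\ge0$, and $t=0$ unless $\|y\|=2$. Pairing with $y-p$, where $p\in\Omega$ and $\|p\|\le1$, gives $\frac12\|Fy\|^2+2t\le3\delta$. Therefore $R(y)\le4\delta+\sqrt{6\delta}$. Consequently, the near-optimal methods for monotone problems in [7, 18] attain the exponent of Theorem 4.2 up to logarithmic factors.

## 5. Concluding Remarks

For smooth pseudomonotone and quasi-nonexpansive data, the optimal dimension-free rate of methods of order $q$ for problem (1.2) is $N^{-(q+1)/4}$, in the two senses of Corollary 3.8. This limits every refinement of (1.3) by inertia, stepsize rules or derivatives. In the extremal examples the variational inequality is a single linear equation that every fixed point satisfies. For $q\ge2$, requiring that equation to hold approximately is enough to lower the exponent from $q/2$ to $(q+1)/4$.

Three questions are left open:

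1. Can a deterministic method attain this rate for $q\ge2$ in infinite dimensions?
2. Can a randomized method of order $q\ge2$ benefit from smoothness $s>q$?
3. What is the optimal rate for $q\ge2$ when $A$ is pseudomonotone and $T$ is nonexpansive? For deterministic methods on $\mathcal P_q$ in finite dimensions, Theorems 3.6 and 4.2 place its exponent between $(q+1)/4$ and $(3q-1)/4$.

## References

[1] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford. "Convex until proven guilty": dimension-free acceleration of gradient descent on non-convex functions. *International Conference on Machine Learning*, 2017.

[2] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford. Lower bounds for finding stationary points I. *Mathematical Programming*, 184:71-120, 2020.

[3] A. Cheskidov, S. Friedlander, and N. Pavlović. An inviscid dyadic model of turbulence: the global attractor. *Discrete and Continuous Dynamical Systems*, 26:781-794, 2010.

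[4] C. D. Dang and G. Lan. On the convergence properties of non-Euclidean extragradient methods for variational inequalities with generalized monotone operators. *Computational Optimization and Applications*, 60:277-310, 2015.

[5] K. Huang and S. Zhang. Beyond monotone variational inequalities: solution methods and iteration complexities. arXiv:2304.04153, 2023.

[6] U. Jang and E. K. Ryu. Higher-order derivatives do not accelerate the computation of fixed points. arXiv:2607.05947, 2026.

[7] R. Jiang and T. Yoon. Anchored extra-proximal methods: optimal higher-order methods for monotone inclusion problems. arXiv:2609.30212, 2026.

[8] R. Johnson and T. Zhang. Accelerating stochastic gradient descent using predictive variance reduction. *Advances in Neural Information Processing Systems*, 26, 2013.

[9] D. Kinderlehrer and G. Stampacchia. *An Introduction to Variational Inequalities and Their Applications*. Academic Press, New York, 1980.

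[10] G. M. Korpelevich. The extragradient method for finding saddle points and other problems. *Ekonomika i Matematicheskie Metody*, 12:747-756, 1976.

[11] T. Lin and M. I. Jordan. Perseus: a simple and optimal high-order method for variational inequalities. *Mathematical Programming*, 209:609-650, 2025.

[12] X. J. Long, S. J. Yu, Z. Y. Peng, Y. Shehu, and S. Reich. A double inertial extragradient algorithm with self-adaptive stepsizes for solving variational inequalities and fixed point problems. *Fixed Point Methods and Optimization*, 3:60-75, 2026.

[13] A. S. Nemirovski and D. B. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, New York, 1983.

[14] Y. Nesterov. Superfast second-order methods for unconstrained convex optimization. *Journal of Optimization Theory and Applications*, 191:1-30, 2021.

[15] M. V. Solodov and B. F. Svaiter. Forcing strong convergence of proximal point iterations in a Hilbert space. *Mathematical Programming*, 87:189-202, 2000.

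[16] W. Takahashi, Y. Takeuchi, and R. Kubota. Strong convergence theorems by hybrid methods for families of nonexpansive mappings in Hilbert spaces. *Journal of Mathematical Analysis and Applications*, 341:276-286, 2008.

[17] P. Tseng. A modified forward-backward splitting method for maximal monotone mappings. *SIAM Journal on Control and Optimization*, 38:431-446, 2000.

[18] H. Zhang, W. Wu, C. Zhang, C. Fang, H. Li, and Z. Lin. Matching higher-order oracle complexity for smooth monotone variational inequalities. arXiv:2609.13462, 2026.

[19] X. Zhang, L. Chen, L. Pan, C. Liu, J. Yang, and J. Zhang. Optimal high-order methods for solving monotone variational inequalities. arXiv:2609.23557, 2026.

[20] D. Zhou. Sharp first-order lower bounds for higher-order smooth nonconvex optimization. arXiv:2606.05438, 2026.

[21] M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. *International Conference on Machine Learning*, 2003.

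[22] Accelerated second-order methods for monotone equations under higher-order smoothness. arXiv:2612.10213, 2026.

[23] The $\Omega(\varepsilon^{-2})$ complexity barrier for nonconvex constrained optimization despite higher-order smoothness. arXiv:2612.32206, 2026.
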